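# The Limits of Regularization by Pseudo-Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel, Shalev-Shwartz and Singer (2005) regularize boosting by adding $n$ pseudo-examples whose symmetric logistic loss is a smooth substitute for the $\ell_1$ norm. We determine how far this device can be improved for learning one relevant feature out of $n$. We allow any finite pseudo-sample in $[-1,1]^n$ that spans $\mathbb R^n$ and is fixed before the data are seen, with arbitrary weights and targets and any strictly convex losses satisfying $|\phi'''|\le\phi''$.

Suppose that the relevant feature has unit weight and that the $m$ training instances are random sign vectors with noise-free targets. The $\ell_1$ norm then needs $O(\log n)$ examples. We prove that for $C\log n\le m\le cn$, the smallest mean squared error attainable by regularizing with a pseudo-sample is $\Theta(\min\{1,\sqrt n/m\})$. The original pseudo-sample has constant error throughout this range. The optimal order is attained by an explicit set of $n$ dense pseudo-examples.

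We also show that this improvement cannot be made distribution-free. For noise-free targets of $\ell_1$ norm at most $b$, with $1\le b\le n/\log n$ and $m\ge n/b$, the original pseudo-sample is optimal in the worst case up to a factor $O(\log^3 m)$.

## 1. Introduction

We study linear regression with many features. A training set consists of $m$ instances $\mathbf x_i\in[-1,1]^n$, whose coordinates may be the outputs of $n$ base regressors, and $m$ real targets $y_i$. We collect the instances as the rows of a matrix $X$ and the targets in a vector $\mathbf y$. Given a loss $L$, a regularizer $\psi$ and a parameter $\nu>0$, a regressor $\boldsymbol\lambda\in\mathbb R^n$ is chosen by minimizing

$$\sum_{i=1}^m L(\boldsymbol\lambda\cdot\mathbf x_i-y_i)+\nu\,\psi(\boldsymbol\lambda).\tag{1}$$

Dekel et al. (2005) gave boosting algorithms for the exp-loss $e^\delta+e^{-\delta}$ and the log-loss

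$$L_{\log}(\delta;\varepsilon)=\log(1+e^{\delta-\varepsilon})+\log(1+e^{-\delta-\varepsilon})-2\log(1+e^{-\varepsilon}).$$

They observed that the same algorithms minimize Eq. (1) if $\psi$ is itself the loss on some artificial examples. Their pseudo-examples are the unit vectors $\mathbf e_j$ with target zero. Under the log-loss these give

$$\psi_0(\boldsymbol\lambda)=\sum_{j=1}^nL_0(\lambda_j),\qquad L_0(u)=L_{\log}(u;0)=2\log\cosh(u/2).$$

This regularizer is smooth and lies within $2n$ of $\|\boldsymbol\lambda\|_1$. The main attraction of the $\ell_1$ norm, however, is a sample size that is logarithmic in $n$. An approximation with error $2n$ does not tell us whether $\psi_0$ has this property, or whether some better pseudo-sample does.

To pose the question in general, call $\phi:\mathbb R\to\mathbb R$ *admissible* if it is three times continuously differentiable, $\phi''>0$, and $|\phi'''|\le\phi''$. The functions $\log(1+e^u)$, $e^u$ and $u^2$ are admissible, and the class is closed under shifts, reflections and positive combinations. It therefore contains the log-loss, exp-loss and comb-loss of Dekel et al., with any target, weight and insensitivity. A *pseudo-sample regularizer* is a finite sum

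$$\psi(\boldsymbol\lambda)=\sum_k\phi_k(\boldsymbol\lambda\cdot\mathbf z_k),$$

where each $\phi_k$ is admissible and the pseudo-instances $\mathbf z_k\in[-1,1]^n$ span $\mathbb R^n$. It does not depend on the training set. Spanning makes $\psi$ strictly convex. The bound on the entries says that pseudo-instances come from the same domain as real ones. We say that $\psi$ has *spread* at most $s\in[1,n]$ if $\|\mathbf z_k\|_2^2\le s$ for all $k$. We may take $s=1$ for $\psi_0$, and $s=n$ is no restriction.

Our test problem has one relevant feature and no noise: $y_i=b\,x_{i,j}$ for some $b>0$ and an unknown $j$. The *risk* of $\boldsymbol\lambda$ is its mean squared error on a fresh instance. When instances are uniform on $\{\pm1\}^n$, the risk is $\|\boldsymbol\lambda-b\mathbf e_j\|_2^2$. In that case the interpolant of least $\ell_1$ norm is exactly $b\mathbf e_j$ unless another column of $X$ equals column $j$ up to sign. This exception has probability at most $2n2^{-m}$.

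For uniform instances and $m\le cn$, we prove that every pseudo-sample regularizer of spread at most $s$ incurs, for most $j$, a risk of order at least

$$\mathcal E=\min\Big\{\,b^2,\ \frac{n^2}{m^2},\ \frac{bn}{m\sqrt s}\,\Big\}.\tag{2}$$

We attain this order when $m\ge C\log n$ and $bm\sqrt s\le n^{2-\beta}$, for any fixed $\beta>0$. For $b=1$ the consequences are as follows.

| Regularizer | Examples needed for a small constant risk |
|---|---|
| $\ell_1$ norm | $O(\log n)$ |
| best pseudo-sample regularizer | $\Theta(\sqrt n)$ |
| $\psi_0$ | $\Omega(n)$ |

Artificial examples are also used in data augmentation priors (Bedrick et al., 1996), catalytic priors (Huang et al., 2020) and the Universum method (Weston et al., 2006). Our lower bound applies to such penalties whenever they meet the definition above.

The closest earlier lower bounds concern rotation invariant learners and kernel methods, which need a number of examples linear in $n$ to learn a single feature (Ng, 2004; Warmuth and Vishwanathan, 2005; see Ghosh et al., 2026, for a recent extension). Pseudo-sample regularizers need not be of either kind, and our construction shows that the linear bound is false for them. Zhang et al. (2017) and Kelner et al. (2021) proved lower bounds for coordinate-separable penalties and for the preconditioned Lasso, using badly conditioned designs. Celentano and Montanari (2019) studied barriers for convex penalties when $m$ is proportional to $n$. Our main bound holds for a non-separable class on an isotropic design, where the plain $\ell_1$ norm succeeds.

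Several of our tools are borrowed. The condition $|\phi'''|\le\phi''$ and its Taylor bounds are due to Bach (2010). The idea that many weak directions can fit a residual cheaply comes from work on benign overfitting (Bartlett et al., 2020; Koehler et al., 2021). The splitting of a Huber-like penalty into sparse and dense parts appears in Chernozhukov et al. (2017). Incoherent vectors with polynomial phases are classical (Alltop, 1980). Our contributions are a proof that the sublevel sets of every pseudo-sample regularizer are thick, and a way of turning incoherent vectors into an optimal pseudo-sample.

Section 2 proves the lower bound, and Section 3 constructs the matching pseudo-sample. Section 4 treats arbitrary instance distributions, and Section 5 discusses the scope of the results.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $n$ exceeds a sufficiently large absolute constant. We write $\|\cdot\|$ for the Euclidean and operator norms, and $B_1,B_2$ for the unit $\ell_1$ and $\ell_2$ balls. A *sign matrix* has independent uniform $\pm1$ entries.

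## 2. A Lower Bound for Every Pseudo-Sample

In this section we use only one property of the learner. Call $\boldsymbol\lambda$ an *interpolant* if $X\boldsymbol\lambda=\mathbf y$. Call $\hat{\boldsymbol\lambda}$ *$\psi$-regularized* if $\psi(\hat{\boldsymbol\lambda})\le\psi(\boldsymbol\lambda)$ for every interpolant $\boldsymbol\lambda$.

If $L$ attains its minimum at zero, every minimizer of Eq. (1) is $\psi$-regularized, since interpolants minimize the first term. The following theorem therefore covers every such loss and every way of tuning $\nu$, even one that knows the target.

**Theorem 1** *Let $b>0$ and $1\le m\le cn$, and let $\psi$ be a pseudo-sample regularizer of spread at most $s$. For at least $0.9n$ indices $j$ the following holds. If $X$ is an $m\times n$ sign matrix and $\mathbf y=bX\mathbf e_j$, then with probability at least $0.9$, every $\psi$-regularized $\hat{\boldsymbol\lambda}$ satisfies*

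$$\|\hat{\boldsymbol\lambda}-b\mathbf e_j\|^2\ \ge\ c\,\mathcal E .$$

The $\ell_1$ ball contains all the targets and is still very thin in a typical direction. We show that a sublevel set of $\psi$ cannot combine these two properties. The reason is one-dimensional: if an admissible loss tolerates a bounded perturbation, it also tolerates a sub-Gaussian one of suitably smaller variance.

**Lemma 2** *Let $\phi$ be admissible and put $D(u)=\phi(u)-\phi(0)-\phi'(0)u$. Let $A$ be a random variable with mean zero and $|A|\le M$, where $M\ge1$. Let $Z$ satisfy $\mathbb Ee^{\theta Z}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$, where $\sigma^2\le\mathbb EA^2/(4M)$. Then $\mathbb ED(Z)\le2\,\mathbb ED(A)$.*

We also need a one-sided form of Milman's (1971) argument for Dvoretzky's theorem. Both lemmas are proved in Appendix A.

**Lemma 3** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $X$ be an $m\times n$ sign matrix with $1\le m\le c_\gamma n$, and let $\mathcal K\subseteq RB_2$ be compact and convex. Suppose that for each unit vector $\boldsymbol\alpha\in\mathbb R^m$,*

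$$\mathbb P\Big(\max_{\mathbf v\in\mathcal K}\boldsymbol\alpha\cdot X\mathbf v\ge\gamma R\sqrt n\Big)>\frac12 .$$

*Then, with probability at least $0.99$, the set $X\mathcal K$ contains the ball of radius $\gamma R\sqrt n/4$ about the origin.*

To check the hypothesis of Lemma 3 we work with $\boldsymbol\xi=X^{\mathrm T}\boldsymbol\alpha$. Its coordinates are independent and symmetric, with variance one and fourth moment at most three. For every vector $\mathbf u$ and square matrix $W$,

$$\mathbb Ee^{\mathbf u\cdot\boldsymbol\xi}\le e^{\|\mathbf u\|^2/2},\qquad\mathbb E\,\boldsymbol\xi\cdot W\boldsymbol\xi=\operatorname{tr}W,\qquad\operatorname{Var}(\boldsymbol\xi\cdot W\boldsymbol\xi)\le2\|W\|_F^2.\tag{3}$$

The next lemma is the core of the argument. Moving a fraction $t$ of the way from one approximate target toward the others leaves room to fit any residual of size proportional to $\sqrt t$. The vector $\mathbf w$ is needed only in Section 4.

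**Lemma 4** *There is an absolute constant $c_1>0$ with the following property. Let $\psi$ be a pseudo-sample regularizer, $b>0$, $M\ge1$ and $V\in\mathbb R$. Let $J$ be a set of $N\ge n/10$ indices, and let the points $\boldsymbol\lambda_i$, $i\in J$, satisfy*

$$\|\boldsymbol\lambda_i-b\mathbf e_i\|\le b/4,\qquad\psi(\boldsymbol\lambda_i)\le V,\qquad\max_k|\boldsymbol\lambda_i\cdot\mathbf z_k|\le M/2 .$$

*Fix $j\in J$ and $t\in(0,1]$, and put $\bar{\boldsymbol\lambda}=(1-t)\boldsymbol\lambda_j+\frac tN\sum_{i\in J}\boldsymbol\lambda_i$. Then $\psi(\bar{\boldsymbol\lambda})<V$.*

*Moreover, fix $\mathbf w\in\mathbb R^n$ and let $X$ be an $m\times n$ sign matrix with $1\le m\le c_1n$. With probability at least $0.99$, every $\boldsymbol\eta\in\mathbb R^m$ with $\|\boldsymbol\eta\|\le c_1b\sqrt{tn/M}$ equals $X\mathbf v$ for some $\mathbf v$ such that $\mathbf w\cdot\mathbf v=0$ and $\psi(\bar{\boldsymbol\lambda}+\mathbf v)<V$.*

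**Proof** Let $\boldsymbol\lambda$ be a random point that equals $\boldsymbol\lambda_j$ with probability $1-t$ and is otherwise uniform among the $\boldsymbol\lambda_i$. Its mean is $\bar{\boldsymbol\lambda}$. Put $\mathbf g=\nabla\psi(\bar{\boldsymbol\lambda})$ and

$$D_\psi(\mathbf v)=\psi(\bar{\boldsymbol\lambda}+\mathbf v)-\psi(\bar{\boldsymbol\lambda})-\mathbf g\cdot\mathbf v,\qquad\Gamma=\mathbb ED_\psi(\boldsymbol\lambda-\bar{\boldsymbol\lambda})=\mathbb E\psi(\boldsymbol\lambda)-\psi(\bar{\boldsymbol\lambda}).$$

The points $\boldsymbol\lambda_i$ are distinct and $\psi$ is strictly convex, so $\Gamma>0$. Also $\psi(\bar{\boldsymbol\lambda})+\Gamma\le V$, which proves the first claim.

Set $\tau=\sqrt{t/(4MN)}$ and $R=\tau b\sqrt N/5=\frac b{10}\sqrt{t/M}$, and define

$$\mathcal K=\{\mathbf v:\ \|\mathbf v\|\le R,\ \ \mathbf g\cdot\mathbf v=\mathbf w\cdot\mathbf v=0,\ \ D_\psi(\mathbf v)\le\Gamma/2\}.$$

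This set is compact and convex, and $\psi(\bar{\boldsymbol\lambda}+\mathbf v)<V$ on it. It suffices to verify the hypothesis of Lemma 3 with an absolute constant $\gamma$.

Let $U$ be the $n\times n$ matrix whose $i$th column is $\boldsymbol\lambda_i-\bar{\boldsymbol\lambda}$ for $i\in J$ and zero otherwise. Any two of the points $\boldsymbol\lambda_i$ are within $\sqrt2b+b/2\le2b$ of each other, and $\|\bar{\boldsymbol\lambda}\|\le5b/4$. Hence

$$\|U\|_F\le2b\sqrt N,\qquad\operatorname{tr}U\ge\tfrac34bN-\tfrac54b\sqrt N.$$

Let $Q$ be the orthogonal projection onto the complement of the span of $U^{\mathrm T}\mathbf g$ and $U^{\mathrm T}\mathbf w$, and put $W=UQ$. The range of $W$ is orthogonal to $\mathbf g$ and $\mathbf w$. Since $I-Q$ has rank at most two and $N$ is large,

$$\|W\|_F\le2b\sqrt N,\qquad\operatorname{tr}W\ge\operatorname{tr}U-2\|U\|_F\ge bN/2.$$

Fix a unit vector $\boldsymbol\alpha$, let $\boldsymbol\xi=X^{\mathrm T}\boldsymbol\alpha$, and consider $\mathbf v=\tau W\boldsymbol\xi/40$. For each $k$, the variable $A_k=\mathbf z_k\cdot(\boldsymbol\lambda-\bar{\boldsymbol\lambda})$ has mean zero and is bounded by $M$. It also satisfies

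$$\frac{\mathbb EA_k^2}{4M}\ \ge\ \frac{t}{4MN}\|U^{\mathrm T}\mathbf z_k\|^2\ \ge\ \tau^2\|W^{\mathrm T}\mathbf z_k\|^2 .$$

By Eq. (3), Lemma 2 applies to $A_k$, to $Z_k=\tau\,\mathbf z_k\cdot W\boldsymbol\xi$, and to the function $u\mapsto\phi_k(\bar{\boldsymbol\lambda}\cdot\mathbf z_k+u)$. Summing over $k$ gives $\mathbb ED_\psi(\tau W\boldsymbol\xi)\le2\Gamma$. As $D_\psi$ is convex and vanishes at zero, $\mathbb ED_\psi(\mathbf v)\le\Gamma/20$. We also have $\mathbb E\|\mathbf v\|^2=(\tau/40)^2\|W\|_F^2\le R^2/16$. Markov's inequality now gives

$$\mathbb P(\mathbf v\notin\mathcal K)\le\tfrac1{10}+\tfrac1{16}.$$

By Eq. (3) and Chebyshev's inequality, $\boldsymbol\xi\cdot W\boldsymbol\xi\ge bN/4$ except with probability $128/N$. Thus, with probability greater than $1/2$, we have both $\mathbf v\in\mathcal K$ and

$$\boldsymbol\alpha\cdot X\mathbf v=\boldsymbol\xi\cdot\mathbf v\ge\frac{\tau bN}{160}=\frac{R\sqrt N}{32}\ge\frac{R\sqrt n}{102}.$$

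Lemma 3 applies with $\gamma=1/102$. ∎

To deduce the theorem, we find an interpolant that $\psi$ prefers to every accurate regressor.

**Proof of Theorem 1:** Let $r=a\sqrt{\mathcal E}$, where $a\le1/4$ is a small absolute constant. For each $i$, let $\boldsymbol\lambda_i$ minimize $\psi$ over $b\mathbf e_i+rB_2$, and let $V_i=\psi(\boldsymbol\lambda_i)$. Sorting these values shows that for at least $0.9n$ indices $j$, the set $J=\{i:V_i\le V_j\}$ has at least $n/10$ elements. Fix such a $j$.

Since $r\le b/4$ and $|\boldsymbol\lambda_i\cdot\mathbf z_k|\le b+r\sqrt s$, Lemma 4 applies with

$$V=V_j,\qquad M=1+2b+2r\sqrt s,\qquad t=r/b,\qquad\mathbf w=\mathbf 0.$$

We have $\|\bar{\boldsymbol\lambda}-b\mathbf e_j\|\le r+2bt=3r$. By Markov's inequality, the residual $\boldsymbol\eta=X(b\mathbf e_j-\bar{\boldsymbol\lambda})$ satisfies $\|\boldsymbol\eta\|^2\le225r^2m$ with probability at least $0.96$. This is within the range of Lemma 4 provided that

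$$rM\le\frac{c_1^2}{225}\cdot\frac{bn}m.\tag{4}$$

The three terms in Eq. (2) control the three terms of $rM$:

$$rM=r+2br+2r^2\sqrt s\ \le\ ab+2a\frac{bn}m+2a^2\frac{bn}m\ \le\ 5a\frac{bn}m.$$

So Eq. (4) holds when $a$ is small enough. With probability at least $0.95$ there is then an interpolant $\bar{\boldsymbol\lambda}+\mathbf v$ with $\psi(\bar{\boldsymbol\lambda}+\mathbf v)<V_j$. Every $\psi$-regularized $\hat{\boldsymbol\lambda}$ has $\psi(\hat{\boldsymbol\lambda})<V_j$ as well, and therefore lies outside $b\mathbf e_j+rB_2$. ∎

## 3. A Matching Pseudo-Sample

The factor $\sqrt s$ entered the previous proof through the estimate $|\boldsymbol\lambda_i\cdot\mathbf z_k|\le b+r\sqrt s$. In this section we build a pseudo-sample for which that estimate is tight. Near each target we place a point on which one pseudo-instance has a large output and all the others have output zero. At these points the regularizer behaves like $\psi_0$ with its smoothing scale much reduced.

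Our upper bounds concern the interpolant that minimizes $\psi$. The regularizers used here are strictly convex and coercive. This interpolant is therefore unique, and for the losses of Dekel et al. it is the limit of the minimizer of Eq. (1) as $\nu\to0$.

**Theorem 5** *Let $b>0$ and $C\log n\le m\le cn$. Let $X$ be an $m\times n$ sign matrix and $\mathbf y=bX\mathbf e_j$.*

*(i) For every $j$, with probability at least $0.9$, the interpolant that minimizes $\psi_0$ has risk at most $C\min\{b^2,n^2/m^2\}$.*

*(ii) Fix $\beta\in(0,1)$ and let $n$ be sufficiently large in terms of $\beta$. Suppose that $s\in[1,n]$ and $bm\sqrt s\le n^{2-\beta}$. There are $\mathbf z_1,\dots,\mathbf z_n$, depending only on $n,m,b,s,\beta$, such that $\psi(\boldsymbol\lambda)=\sum_kL_0(\boldsymbol\lambda\cdot\mathbf z_k)$ is a pseudo-sample regularizer of spread at most $s$ with the following property. For every $j$, with probability at least $0.9$, the interpolant that minimizes $\psi$ has risk at most $C\mathcal E/\beta$.*

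For $s=1$ we have $\mathcal E=\min\{b^2,n^2/m^2\}$, so part (i) and Theorem 1 determine the order of the risk of $\psi_0$. For $b=1$ and $s=n$, part (ii) applies to the whole range of $m$ with $\beta=1/2$. This gives the rate $\Theta(\min\{1,\sqrt n/m\})$.

We need three preliminary facts. First, $L_0$ is $1$-Lipschitz and satisfies $\min\{u^2,|u|\}/6\le L_0(u)\le u^2/4$. The lower estimate follows from Eq. (9) in the appendix. Splitting the coordinates of a vector at magnitude one gives

$$\{\boldsymbol\lambda:\psi_0(\boldsymbol\lambda)\le H\}\ \subseteq\ 6H\,B_1+\sqrt{6H}\,B_2.\tag{5}$$

Second, let $F$ be a fixed subspace of dimension at least $n/2$, and let $m\le cn$. With probability at least $0.99$,

$$\text{every }\boldsymbol\eta\in\mathbb R^m\text{ equals }X\mathbf v\text{ for some }\mathbf v\in F\text{ with }\|\mathbf v\|\le8\|\boldsymbol\eta\|/\sqrt n.\tag{6}$$

Indeed, by Eq. (3), the projection of $\boldsymbol\xi$ onto $F$ has squared norm at least $n/4$ except with probability $32/n$. Lemma 3 thus applies to the unit ball of $F$ with $\gamma=1/2$.

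Third, Theorem 1.1 of Liaw et al. (2017) shows that for a sign matrix $X$, a bounded set $T\subset\mathbb R^n$ and a standard Gaussian vector $\mathbf g$,

$$\mathbb E\sup_{\mathbf u\in T}\big|\|X\mathbf u\|-\sqrt m\|\mathbf u\|\big|\ \le\ C\,\mathbb E\sup_{\mathbf u\in T}|\mathbf g\cdot\mathbf u|.\tag{7}$$

The following lemma reduces the design of a pseudo-sample to a question about matrices.

**Lemma 6** *Let $A$ be a symmetric invertible matrix and put $\Lambda=A^{-1}$. Suppose that $\|\Lambda\|\le1$, that $\Lambda$ is the identity on a subspace of dimension at least $n/2$, and that $\|\Lambda\mathbf e_j-\mathbf e_j\|\le\rho\le1/36$. Let $K>0$ and $r=n/(Km)$, and assume that $b\rho\le r$. In the setting of Theorem 5, the interpolant $\hat{\boldsymbol\lambda}$ that minimizes $\psi_0(KA\boldsymbol\lambda)$ satisfies $\|\hat{\boldsymbol\lambda}-b\mathbf e_j\|\le Cr$ with probability at least $0.97$.*

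**Proof** Multiplying $\boldsymbol\lambda$, $b$ and $r$ by $K$, we may assume that $K=1$. Then $r=n/m\ge1$.

Put $\boldsymbol\zeta=\mathbf e_j-\Lambda\mathbf e_j$. With probability at least $0.98$, we have $\|bX\boldsymbol\zeta\|\le10r\sqrt m$ and Eq. (6) holds for the subspace fixed by $\Lambda$. There is then a vector $\mathbf v$ with

$$A\mathbf v=\mathbf v,\qquad X\mathbf v=bX\boldsymbol\zeta,\qquad\|\mathbf v\|\le80r\sqrt{m/n}=80\sqrt r.$$

The point $b\Lambda\mathbf e_j+\mathbf v$ is an interpolant, so

$$\psi_0(A\hat{\boldsymbol\lambda})\le\psi_0(b\mathbf e_j+\mathbf v)\le L_0(b)+\|\mathbf v\|+\|\mathbf v\|^2/4\le L_0(b)+Cr.$$

Write $\boldsymbol\Delta=A\hat{\boldsymbol\lambda}-b\mathbf e_j$, $\mathbf u=\Lambda\boldsymbol\Delta$ and $H=\psi_0(\boldsymbol\Delta)$. Since $L_0$ is $1$-Lipschitz,

$$H=\psi_0(A\hat{\boldsymbol\lambda})-L_0(b+\Delta_j)+L_0(\Delta_j)\le2|\Delta_j|+Cr.$$

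By symmetry of $\Lambda$ we have $\Delta_j=u_j+\boldsymbol\zeta\cdot\boldsymbol\Delta$, and Eq. (5) gives $\|\boldsymbol\Delta\|\le9H+1$. Thus $H\le2\|\mathbf u\|+2\rho(9H+1)+Cr$. As $\rho\le1/36$, it follows that $H\le4\|\mathbf u\|+C_1r$ for an absolute constant $C_1$.

Let $R=C_2r$ with $C_2\ge C_1$, and define the deterministic set

$$T=\Lambda\big(30R\,B_1+\sqrt{30R}\,B_2\big).$$

Since $\|\Lambda\|\le1$, Eq. (7) and Markov's inequality show that, with probability at least $0.99$, the deviation over $T$ is at most $C(R\sqrt{\log n}+\sqrt{Rn})$. Here $C$ does not depend on $C_2$.

Suppose that all these events hold and that $\|\mathbf u\|>R$. Put $\mathbf u'=R\mathbf u/\|\mathbf u\|$. Convexity gives $\psi_0(A\mathbf u')\le RH/\|\mathbf u\|\le5R$, so $\mathbf u'\in T$ by Eq. (5). Moreover $X\mathbf u=bX\boldsymbol\zeta$, so $\|X\mathbf u'\|\le10r\sqrt m$. Dividing the deviation bound by $\sqrt m$ yields

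$$R\le10r+CR\sqrt{(\log n)/m}+C\sqrt{Rr}.$$

This is false when $m/\log n$ and $C_2$ exceed suitable absolute constants. Hence $\|\mathbf u\|\le R$, and $\|\hat{\boldsymbol\lambda}-b\mathbf e_j\|=\|\mathbf u-b\boldsymbol\zeta\|\le R+r$. ∎

The pseudo-instances will be the rows of $KA$. To allow a large $K$, we need a matrix whose entries are all small, although each column of its inverse is close to the corresponding unit vector.

**Lemma 7** *Let $q$ be a prime and $d$ an integer with $2\le d<q$ and $4q\le n\le q^d$. Put $N=\lfloor n/(2q)\rfloor$. There is a symmetric invertible $n\times n$ matrix $A$ whose entries have magnitude at most $d/\sqrt q$ and whose rows have squared norm at most $N$. Its inverse $\Lambda$ has norm at most one, is the identity on a subspace of dimension at least $n/2$, and satisfies $\|\Lambda\mathbf e_j-\mathbf e_j\|\le2/\sqrt N$ for every $j$.*

**Proof** For each polynomial $f$ over $\mathbb F_q$ of degree at most $d$ with $f(0)=0$, define the unit vector

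$$\chi_f=q^{-1/2}\big(e^{2\pi\mathrm if(x)/q}\big)_{x\in\mathbb F_q}\in\mathbb C^q .$$

Varying only the linear coefficient of $f$ gives an orthonormal basis. If $f$ and $f'$ belong to different bases, then $f-f'$ has degree between $2$ and $d$. For any such polynomial $h$, Weil's (1948) bound states that $|\sum_xe^{2\pi\mathrm ih(x)/q}|\le(d-1)\sqrt q$. Regarding $\chi_f$ and $\mathrm i\chi_f$ as real vectors, we obtain $q^{d-1}\ge n/q\ge N+1$ orthonormal bases of $\mathbb R^{2q}$. Inner products between different bases have magnitude at most $d/\sqrt q$.

Take $N$ complete bases and $n-2qN$ vectors from one more. Let $G$ be the Gram matrix of these $n$ vectors, and set

$$A=I-G.$$

The diagonal of $A$ is zero, and its other entries obey the stated bound.

The sum of the outer products of the chosen vectors lies between $NI$ and $(N+1)I$. Hence $G$ has rank $2q\le n/2$, and its nonzero eigenvalues lie in $[N,N+1]$, where $N\ge2$. In particular $G^2\preceq(N+1)G$, so $(A^2)_{jj}=(G^2)_{jj}-1\le N$.

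On the kernel of $G$, the inverse $\Lambda$ is the identity. A nonzero eigenvalue $g$ of $G$ gives the eigenvalue $1/(1-g)\in[-1,0)$ of $\Lambda$. Therefore $\|\Lambda\|\le1$ and $(\Lambda-I)^2\preceq(4/N)G$. The diagonal entries of this inequality give the last claim. ∎

**Proof of Theorem 5:** For part (i), Lemma 6 with $A=I$ and $K=1$ bounds the risk by $Cn^2/m^2$. This suffices if $b>n/m$. If $b\le n/m$, then Eq. (6) provides an interpolant of norm at most $8b\sqrt{m/n}$. Hence $\psi_0(\hat{\boldsymbol\lambda})\le16b^2m/n\le16\min\{b,b^2\}$. Eq. (5) now gives $\|\hat{\boldsymbol\lambda}\|\le Cb$, so the risk is at most $Cb^2$.

For part (ii), put

$$d=\lceil2/\beta\rceil,\qquad r^2=\frac{6d\,bn}{m\sqrt s}.$$

If $r>b/36$, then $\psi_0$ already meets the required bound by part (i). Otherwise let $N_0=4b^2/r^2$. The hypothesis gives $2\le N_0\le n^{1-\beta}$. By Bertrand's postulate there is a prime $q$ with $n/(8N_0)\le q\le n/(4N_0)$. For large $n$ we have $q\ge n^\beta/8\ge n^{\beta/2}>d$, so Lemma 7 applies, with $N_0\le N\le4N_0$.

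Let $A$ be the resulting matrix, put $K=n/(mr)$, and let $\mathbf z_k$ be the rows of $KA$. Since $K^2N_0=s/(9d^2)$,

$$\|\mathbf z_k\|^2\le K^2N\le s,\qquad\|\mathbf z_k\|_\infty^2\le\frac{K^2d^2}q\le\frac{8s}{9n}\le1 .$$

These vectors span $\mathbb R^n$, so they define a pseudo-sample regularizer of spread at most $s$. With $\rho=2/\sqrt N\le r/b\le1/36$, Lemma 6 bounds its risk by $Cr^2$. Choosing whichever of this regularizer and $\psi_0$ has the smaller bound gives $C\mathcal E/\beta$. ∎

## 4. Back to the Unit Vectors

The construction above relies on a small Euclidean displacement of the target being harmless. That is a property of the instance distribution. In this section we let the distribution be arbitrary, and find that the original choice of Dekel et al. is then nearly the best possible.

**Theorem 8** *Let $b\ge1$ and $m\ge2$, and let the instances be drawn independently from a distribution on $[-1,1]^n$.*

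*(i) For every pseudo-sample regularizer $\psi$, there are a distribution and an index $j$ with the following property. If $y_i=b\,x_{i,j}$, then with probability at least $0.9$, every $\psi$-regularized $\hat{\boldsymbol\lambda}$ has risk at least $c\min\{b^2,bn/m\}$.*

*(ii) Suppose that $b\le n/\log n$ and that $y_i=\boldsymbol\mu\cdot\mathbf x_i$ with $\|\boldsymbol\mu\|_1\le b$. For every distribution, with probability at least $0.9$, the interpolant that minimizes $\psi_0$ has risk at most $C(bn/m)\log^3m$.*

**Proof** For part (i), let $\boldsymbol\lambda_i$ minimize $\psi$ over $b\mathbf e_i+\frac b4B_1$. Choose $j$ to maximize $\psi(\boldsymbol\lambda_j)$, and call this value $V$. The hypotheses of Lemma 4 hold with $J=\{1,\dots,n\}$, $M=5b/2$ and $t=1$.

The open convex set $\{\psi<V\}$ contains $\bar{\boldsymbol\lambda}$ and is disjoint from $b\mathbf e_j+\frac b4B_1$. A separating hyperplane gives a vector $\mathbf w$ with $\|\mathbf w\|_\infty=1$ such that

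$$\psi(\boldsymbol\lambda)<V\quad\Longrightarrow\quad\mathbf w\cdot(b\mathbf e_j-\boldsymbol\lambda)\ge b/4.\tag{8}$$

Let $p=\min\{1,an/(bm)\}$ for a small absolute constant $a$. With probability $p$ the instance is $(\mathbf w+\mathbf x')/2$, where $\mathbf x'$ is a uniform sign vector. Otherwise it is zero. By Eq. (8) and Jensen's inequality, every $\boldsymbol\lambda$ with $\psi(\boldsymbol\lambda)<V$ has risk at least $pb^2/64$. It remains to find an interpolant with $\psi<V$.

Let $m'$ count the training instances of the first kind. With probability at least $0.96$ we have $m'\le25an/b$. Condition on such a value. If $m'=0$, then $\bar{\boldsymbol\lambda}$ is an interpolant. Otherwise the vectors $\mathbf x'_i$ form an $m'\times n$ sign matrix $X'$. For $\mathbf v$ orthogonal to $\mathbf w$, the point $\bar{\boldsymbol\lambda}+\mathbf v$ is an interpolant exactly when $X'\mathbf v=\boldsymbol\eta$, where

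$$\eta_i=(\mathbf w+\mathbf x_i')\cdot(b\mathbf e_j-\bar{\boldsymbol\lambda}).$$

Since $\|b\mathbf e_j-\bar{\boldsymbol\lambda}\|_1\le9b/4$, we have $\|\boldsymbol\eta\|\le5b\sqrt{m'}\le25\sqrt{abn}$. For small $a$ this is at most $c_1b\sqrt{n/M}$, and $m'\le c_1n$. Lemma 4 supplies the required $\mathbf v$ with conditional probability at least $0.99$.

For part (ii) we use Theorem 1 of Srebro et al. (2010). Consider a nonnegative loss that is bounded by $H$ and has a $2$-Lipschitz derivative, and a class with worst-case Rademacher complexity $\mathcal R_m$. Their theorem implies that, with probability at least $0.9$, every member of the class with zero training loss has expected loss at most $C(\mathcal R_m^2\log^3m+H/m)$.

Our interpolant satisfies $\psi_0(\hat{\boldsymbol\lambda})\le\psi_0(\boldsymbol\mu)\le b$. By Eq. (5) it lies in $6bB_1+\sqrt{6b}B_2$. On the cube, this class has

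$$\mathcal R_m\le C\,\frac{b\sqrt{\log n}+\sqrt{bn}}{\sqrt m}\le C\sqrt{bn/m}.$$

All predictions and targets have magnitude at most $C\sqrt{bn}$. We may therefore flatten the squared loss smoothly outside the relevant range and take $H=Cbn$. The claimed bound follows. ∎

## 5. Discussion

Pseudo-examples let a boosting algorithm regularize without any change to its updates. We have measured the statistical price of this convenience on the simplest sparse problem. For one feature of unit weight and uniform sign instances, the pseudo-sample of Dekel et al. needs $\Omega(n)$ examples. Another pseudo-sample with the same size, loss and targets needs only $O(\sqrt n)$. No further pseudo-examples from the cube, and no choice of weights, targets or insensitivity parameters, can improve on that order.

One can escape the bound by leaving the instance domain. If pseudo-instances may have entries of magnitude $K$, then applying Theorem 1 to $K\boldsymbol\lambda$ shows that a small constant relative risk with $m\le cn$ requires $Kbm=\Omega(\sqrt n)$. Large entries have their own cost, since an entry of magnitude $K$ limits the sequential log-additive template of its coordinate to $1/K$.

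Our lower bounds concern regularized minimizers. They do not cover early stopping, thresholding of the output, or pseudo-samples built from the training set. Theorem 5 leaves one window unmatched, namely $n^{2-\beta}<bm\sqrt s<ns$. Above this window its first part is already optimal.

Two extensions remain open. The first is the sharp rate for several relevant features and noisy targets. The second is classification. Our argument uses the fact that the loss is minimized at a finite discrepancy, a property that margin losses such as the logistic loss acquire through symmetrization.

## Appendix A. Technical Proofs

**Proof of Lemma 2:** Admissibility says that $\log\phi''$ is $1$-Lipschitz. Integrating twice, as in Bach (2010), shows that $D(u)/\phi''(0)$ lies between $e^{-|u|}-1+|u|$ and $e^{|u|}-1-|u|$. Since $(2+x)e^{-x}\ge2-x$ and $e^{-x}\ge1-x$ for $x\ge0$, it follows that

$$\phi''(0)\,\frac{u^2}{2+|u|}\ \le\ D(u)\ \le\ \phi''(0)\,(e^u+e^{-u}-2).\tag{9}$$

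Put $h=\mathbb E|A|/4$. As $\mathbb EA^2\le M\,\mathbb E|A|$, we have $\sigma^2\le h$.

Suppose first that $h\le1$. Then Eq. (9) gives

$$\mathbb ED(Z)\le2\phi''(0)(e^{\sigma^2/2}-1)\le2\phi''(0)\sigma^2,\qquad\mathbb ED(A)\ge\phi''(0)\frac{\mathbb EA^2}{3M}\ge\phi''(0)\sigma^2,$$

and the claim follows.

Now suppose that $h>1$. For a random variable $Y$, let $k_Y(u)=\mathbb E(Y-u)_+$ for $u\ge0$ and $k_Y(u)=\mathbb E(u-Y)_+$ for $u<0$. Taylor's formula gives

$$\mathbb ED(Y)=\int_{-\infty}^\infty\phi''(u)\,k_Y(u)\,du.$$

Write $I=\int_{-h}^h\phi''$. The positive and negative parts of $A$ both have mean $2h$, so $k_A(u)\ge2h-|u|\ge h$ on $[-h,h]$. Hence $\mathbb ED(A)\ge hI$.

On the same interval $k_Z(u)\le\mathbb E|Z|\le\sigma\le h$, so the interval contributes at most $hI$ to $\mathbb ED(Z)$. For $|u|>h$, the inequality $x_+\le e^{2x}/2$ gives

$$k_Z(u)\le\tfrac12e^{2\sigma^2-2|u|}\le\tfrac12e^{-2(|u|-h)}.$$

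In this range $\phi''(u)\le\phi''(\pm h)e^{|u|-h}$, where the sign is that of $u$. The two tails therefore contribute at most $\frac12(\phi''(h)+\phi''(-h))$. Integrating $\phi''$ over the unit intervals at the two ends of $[-h,h]$ shows that

$$I\ge(1-e^{-1})\big(\phi''(h)+\phi''(-h)\big).$$

Thus the tails contribute at most $I$, and $\mathbb ED(Z)\le(h+1)I\le2\,\mathbb ED(A)$. ∎

**Proof of Lemma 3:** For a unit vector $\boldsymbol\alpha$, put $F_{\boldsymbol\alpha}(X)=\max_{\mathbf v\in\mathcal K}\boldsymbol\alpha\cdot X\mathbf v$. This is a convex function of the entries of $X$, and it is $R$-Lipschitz in the Frobenius norm. By Talagrand's (1996) inequality, such a function of independent signs deviates from a median by at least $u$ with probability at most $4e^{-u^2/(16R^2)}$. The hypothesis places every median at or above $\gamma R\sqrt n$. Hence

$$\mathbb P\big(F_{\boldsymbol\alpha}(X)\le\gamma R\sqrt n/2\big)\le4e^{-\gamma^2n/64}.$$

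By Eq. (7) with $T=B_2$ and Markov's inequality, $\|X\|\le C\sqrt n$ with probability at least $0.995$. On this event, $\boldsymbol\alpha\mapsto F_{\boldsymbol\alpha}(X)$ is $CR\sqrt n$-Lipschitz.

Take a $\gamma/(4C)$-net of the unit sphere with at most $(12C/\gamma)^m$ points. If $1\le m\le c_\gamma n$ and $c_\gamma$ is small enough, a union bound shows that $F_{\boldsymbol\alpha}(X)\ge\gamma R\sqrt n/2$ on the whole net with probability at least $0.995$. When both events hold, $F_{\boldsymbol\alpha}(X)\ge\gamma R\sqrt n/4$ for every unit $\boldsymbol\alpha$. Since $\boldsymbol\alpha\mapsto F_{\boldsymbol\alpha}(X)$ is the support function of the compact convex set $X\mathcal K$, that set contains the stated ball. ∎
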